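# Off-Policy Inference from Stationary Windows of a Hölder MDP: The Minimax Exponent and a Staircase of Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequentially randomized trials record short windows of a decision process, while the target is often an infinite-horizon value. First-order theory counts a window of $T$ transitions much like $T$ independent transitions. We show that, with continuous states, this can misstate both the attainable rate and the attainable variance.

We observe $N$ independent stationary windows of fixed length $T$ under a known behavior policy with action overlap. States lie in $[0,1]^d$, actions and rewards take finitely many values, and the transition density is $\beta$-Hölder, $\beta\le1$, and bounded above and below. For target policies satisfying a mild regularity condition, the worst-case minimax exponent for estimating the discounted value is
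$$\min\Big\{\frac12,\ \frac{(T+3)\beta}{d+4\beta}\Big\}.$$
The root-$N$ threshold is therefore $\beta=d/(2T+2)$, against $d/4$ for independent transitions. Above the threshold we find the exact local minimax variance whenever $d/(2\beta)$ is not an integer. For $\beta>d/4$ it is the efficiency bound of the stationarity-restricted model. It acquires an explicit additional term each time $\beta$ falls below one of $d/4,d/6,\ldots,d/(2T)$. In this range we also obtain confidence intervals for the optimal value over a finite policy class, with ties allowed.

*Keywords:* Higher-order bias correction; local minimax risk; off-policy evaluation; optimal policy; stationarity.

## 1 Introduction

Off-policy evaluation (OPE) uses data collected under one policy to estimate the long-run return of another. In a micro-randomized trial, such as the Drink Less study (Bell et al., 2023), the randomization probabilities are known and each participant is followed briefly. The Markov property is what permits extrapolation beyond the observed window.

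Efficiency bounds for OPE, with and without the Markov property, were derived by Kallus and Uehara (2020, 2022). Inference for optimal values is studied by Luedtke and van der Laan (2016), Shi et al. (2022) and Lu et al. (2026). Our starting point is Wei (2025), who distinguishes sampling independent transitions from sampling independent stationary windows. For finite state spaces, Wei computes the window bound in an enlarged model that does not impose stationarity. The window length enters only by dividing the transition variance. The sharp bound under stationarity is left open.

This raises the question of how much information a stationary window really carries. With continuous states, doubly robust estimators need a product of two nuisance errors to be $o(N^{-1/2})$. At the usual regression rates this means $\beta>d/2$. For quadratic and treatment-effect functionals, higher-order corrections reach $\beta=d/4$, and below that point the error is at least of order $N^{-4\beta/(d+4\beta)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009, 2017). Shi et al. (2021) develop higher-order corrections for OPE from individual transitions. We are not aware of earlier work that determines how the minimax exponent depends on a fixed window length.

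We make three contributions.

- **The exponent.** Each additional transition in a window adds $\beta/(d+4\beta)$ to the minimax exponent, until it reaches $1/2$ (Theorem 3.1). With Lipschitz dynamics, independent transitions allow root-$N$ estimation up to dimension $4$. Windows of $15$ transitions allow it up to dimension $32$.

- **The variance.** We compute the stationarity-restricted efficiency bound and show that it is the first of $T$ bounds, with the smoothness deciding which one applies (Theorem 3.2). The reason is that a rough Markov model can imitate a process with memory $\lfloor d/(2\beta)\rfloor$. Information bounds are known to be unattainable in some large models (Ritov and Bickel, 1990; Robins and Ritov, 1997). Here we identify the constant that replaces the bound.

- **Optimal values.** Above the threshold and for a finite policy class, we give uniformly valid lower confidence bounds, and two-sided intervals that are pointwise valid under ties (Corollary 5.1).

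Section 2 sets up the problem and Section 3 states the main theorems. Section 4 constructs the estimator, Section 5 treats optimal values, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Data Generating Process and Parameter of Interest

The state space is $[0,1]^d$. The action set $\mathcal A$ and the reward set $\mathcal R\subset[-1,1]$ are finite. Given $(S_t,A_t)=(x,a)$ and the past, $(R_t,S_{t+1})$ has density $p(r,y\mid x,a)$ with respect to the uniform probability measure on $\mathcal R\times[0,1]^d$. Fix $\gamma\in(0,1)$, $\beta\in(0,1]$, $L\ge3$ and an integer $T\ge1$.

**Assumption 1 (Hölder Dynamics).** The density $p$ belongs to the class $\mathcal P$ of transition densities that take values in $[1/L,L]$ and are $\beta$-Hölder in $(x,y)$ with constant $L$.

**Assumption 2 (Stationary Windows).** Actions follow a known measurable Markov policy $b(a\mid x)\ge1/L$. Write $Z_t=(S_t,A_t,R_t,S_{t+1})$. We observe $N$ independent copies of $O=(Z_0,\ldots,Z_{T-1})$, where $S_0$ has the stationary density $f$ of the behavior chain.

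The density $f$ is unknown. It inherits the bounds and the Hölder property of $p$. Our $T$ counts transitions, and corresponds to $T+1$ in Wei (2025).

Let $\mathsf A_j$ denote Lebesgue averaging over dyadic cubes of side $2^{-j}$, which we call cells of level $j$.

**Assumption 3 (Target Policy).** The known Markov policy $\pi$ satisfies $\|\pi(a\mid\cdot)-\mathsf A_j\pi(a\mid\cdot)\|_{L^1}\le L2^{-j\beta}$ for all $a$ and $j$.

For large enough $L$, this covers Hölder policies and deterministic rules whose decision regions have finite perimeter. The parameter of interest is
$$\eta=\eta(\pi;p)=\mathrm E^{\pi}\sum_{t\ge0}\gamma^tR_t,\qquad S_0\sim f .$$
Constants $c,C>0$, including those implicit in $\lesssim$, may depend on the fixed quantities above. They do not depend on $N$ or $p$.

### 2.2 Scores and Variance Bounds

Let $Q$ and $V$ be the action-value and value functions of $\pi$. Let $f_t^\pi$ be the density of $S_t$ under $\pi$, and put $\rho=\sum_{t\ge0}\gamma^tf^\pi_t/f$. Define
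$$w_t=\frac{\pi(A_t\mid S_t)}{b(A_t\mid S_t)},\qquad \varepsilon_t=R_t+\gamma V(S_{t+1})-Q(S_t,A_t),\qquad \xi_t=1+\gamma\rho(S_t)w_t-\rho(S_{t+1}).$$
The forward Bellman residual satisfies $\mathrm E(\varepsilon_t\mid S_t,A_t)=0$. By stationarity, the backward residual satisfies $\mathrm E(\xi_t\mid S_{t+1})=0$.

Let $P_b$ be the transition operator of the behavior chain. For a state function $g$, put $e_t^g=g(S_{t+1})-\mathrm E\{g(S_{t+1})\mid S_t,A_t\}$. Define
$$\sigma_1^2=\min_{g\in L^2}\Big[\operatorname{var}\{V(S_0)-(I-P_b)g(S_0)\}+\frac1T\,\mathrm E\{\rho(S_0)w_0\varepsilon_0+e_0^g\}^2\Big].\tag{1}$$
The objective at $g=0$ is Wei's bound. From now on $g$ is the minimizer, normalized by $\int g=0$.

For $j\ge2$, define the *memory score*
$$\zeta_{j,t}=\gamma^{j-2}\,\xi_t\,w_{t+1}\cdots w_{t+j-1}\,\varepsilon_{t+j-1},$$
which uses $j$ consecutive transitions. For $1\le m\le T$, set
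$$\Phi_m(O;p)=V(S_0)-(I-P_b)g(S_0)+\frac1T\sum_{t=0}^{T-1}\{\rho(S_t)w_t\varepsilon_t+e_t^g\}+\sum_{j=2}^m\frac{1}{T-j+1}\sum_{t=0}^{T-j}\zeta_{j,t},$$
$$\sigma_m^2(p)=\sigma_1^2+\sum_{j=2}^m\frac{\mathrm E\zeta_{j,0}^2}{T-j+1}.\tag{2}$$

Let $\mathcal P^+$ be the class of all measurable transition densities with values in $[1/(2L),2L]$.

**Lemma 2.1.** *On $\mathcal P^+$, the minimizer $g$ exists and is unique. The score $\Phi_m(\cdot\,;p)$ is uniformly bounded, and is Lipschitz in $p$ from the supremum norm to $L^2$. Under $p$ it has mean $\eta$ and variance $\sigma_m^2(p)$.*

*Remark 2.2.* The proof shows that $\Phi_1-\eta$ is both a gradient of $\eta$ and an element of the tangent space of the stationary model. Hence $\sigma_1^2$ is the usual semiparametric bound. The same calculation applies to a finite irreducible chain. If $b$ is unknown, one conditions on $S_t$ alone in $e_t^g$. This gives the constrained bound asked for by Wei (2025, Section 5.4). Related projections for equal marginals appear in Peng and Schick (2004).

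## 3 Minimax Rates and Sharp Variance Bounds

Put
$$\alpha_T=\min\Big\{\frac12,\frac{(T+3)\beta}{d+4\beta}\Big\}.$$
The *binary design* has $\mathcal A=\mathcal R=\{-1,1\}$, $b\equiv1/2$ and $\pi(1\mid\cdot)\equiv1$.

**Theorem 3.1 (Minimax exponent).** *Suppose Assumptions 1–3 hold.*

*(i) There is an estimator with*
$$\sup_{p\in\mathcal P}\{\mathrm E_p(\widehat\eta-\eta)^2\}^{1/2}\lesssim N^{-\alpha_T}(\log N)^C .$$
*The logarithmic factor is absent when $\beta\ge d/(2T+2)$.*

*(ii) If $\beta<d/(2T+2)$, then in the binary design, for every $\alpha>\alpha_T$,*
$$N^{\alpha}\inf_{\widehat\eta}\sup_{p\in\mathcal P}\mathrm E_p|\widehat\eta-\eta|\to\infty .$$
*This remains true on the subclass where $\pi$ is optimal among all policies, with action gap at least $1/2$ at every state.*

Sampling $NT$ independent transitions is the case of window length one. Its exponent is $\alpha_1$, whatever the fixed value of $T$. So for $\beta<d/4$ and $T\ge2$, windows are polynomially more informative than the same number of independent transitions. By the last sentence of (ii), the lower bound also applies to the optimal value, under any margin condition.

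Call $p_0\in\mathcal P$ *interior* if $1/L<\inf p_0\le\sup p_0<L$ and its Hölder constant is less than $L$.

**Theorem 3.2 (Staircase of variance bounds).** *Suppose Assumptions 1–3 hold, and let $1\le m\le T$.*

*(i) If $2(m+1)\beta>d$, there is an estimator $\widehat\eta_m$ with*
$$\sup_{p\in\mathcal P}N\,\mathrm E_p\Big\{\widehat\eta_m-\frac1N\sum_{i=1}^N\Phi_m(O_i;p)\Big\}^2\to0 .$$

*(ii) If $m=1$ or $2m\beta<d$, then for every interior $p_0$ and every $\epsilon>0$,*
$$\liminf_{N\to\infty}\ \inf_{\widehat\eta}\ \sup_{p\in\mathcal P,\ \|p-p_0\|_\infty\le\epsilon}N\,\mathrm E_p(\widehat\eta-\eta)^2\ \ge\ \sigma_m^2(p_0).$$

*In particular, suppose that $\beta>d/(2T+2)$ and that $d/(2\beta)$ is not an integer. As $N\to\infty$ and then $\epsilon\downarrow0$, the scaled local minimax risk in (ii) tends to $\sigma_m^2(p_0)$ with $m=\max\{1,\lfloor d/(2\beta)\rfloor\}$. The single estimator $\widehat\eta_m$ attains it at every interior $p_0$.*

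**Example 3.3.** In the binary design take $p_0\equiv1$. Then $V=g=0$, $\rho=1/(1-\gamma)$, $\varepsilon_t=R_t$ and $\xi_t=\gamma\rho(w_t-1)$. Formula (2) becomes
$$(1-\gamma)^2\sigma_m^2=\frac2T+\sum_{j=2}^m\frac{(2\gamma^2)^{j-1}}{T-j+1}.$$
Every step is strictly positive. Both Wei's bound and the constrained bound give only the term $2/T$. For $T=15$ and $\gamma=0.7$, the top step $\sigma_T^2$ is about twenty times $\sigma_1^2$. Together with Theorem 3.2(ii), the example also shows that the exponent $1/2$ in Theorem 3.1 cannot be improved.

## 4 Estimation

### 4.1 A Multi-Step Score and Its Remainder

Set aside $\lfloor\sqrt N\rfloor$ windows. From their first transitions, form the conditional histogram $\widehat p$ at a level $J_0$ with $2^{dJ_0}\asymp N^{1/8}$. If it is undefined or lies outside $\mathcal P^+$, replace it by $1$. Each bin has expected count at least $cN^{1/4}$. Bernstein's inequality therefore gives
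$$\|\widehat p-p\|_\infty\lesssim N^{-c}\tag{3}$$
with probability $1-O(N^{-2})$. Hats on nuisance functions denote their values in the model $\widehat p$. In particular, $\widehat f$, $\widehat\rho$ and $\widehat Q$ are constant on cells of level $J_0$. In this section we condition on $\widehat p$.

For state–action functions, write
$$\langle u,v\rangle=\sum_a\int uvf\,dx,\qquad v^\pi(y)=\sum_a\pi(a\mid y)v(y,a),\qquad Pv(x,a)=\mathrm E\{v^\pi(S_1)\mid S_0=x,A_0=a\}.$$
Let $G=(I-\gamma P)^{-1}$. Define the two residual functions
$$\delta(x,a)=\mathrm E(\widehat\varepsilon_0\mid S_0=x,A_0=a),\qquad \chi(y)=\mathrm E(\widehat\xi_0\mid S_1=y).$$

**Lemma 4.1.** *We have $\eta=\mathrm E_p\Phi_m(O;\widehat p)+\mathrm{Rem}_m$, where $\mathrm{Rem}_m=\langle\pi\chi,(\gamma P)^{m-1}G\delta\rangle$.*

Our estimator is the average of $\Phi_m(O_i;\widehat p)$ over the remaining windows, plus an estimate of $\mathrm{Rem}_m$. The first part combines a marginal ratio with a few importance weights, as do the interpolating estimators of Yuan et al. (2021).

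### 4.2 Estimating the Remainder

The remainder involves paths longer than $m$. We cut these paths and join pieces of different windows. The expansion in Step 2 follows the projection method of Mori (1965) and Zwanzig (1961). The truncation in Step 3 follows ideas of Kerkyacharian and Picard (1996) and Robins et al. (2017).

Choose a level $J$ with $\sqrt N\le2^{dJ}\le N$, an integer $0\le e_*\le J$, and a sufficiently large constant $n_0$. Put
$$\Lambda_J=\mathsf A_J,\qquad \Lambda_j=\mathsf A_j-\mathsf A_{j-1}\ \ (j>J),\qquad \bar f=\mathsf A_Jf,\qquad \mathsf Cv=\Lambda_J(fv)/\bar f,\qquad \mathsf C^\perp=I-\mathsf C .$$
These operators act on the state variable. Thus $\mathsf C$ is the conditional expectation under $f$ given the cell of level $J$.

**Step 1 (finite expansion).** Write $(G-I)v(z)=\langle\pi k(z,\cdot),v\rangle$. Here $k(z,y)f(y)$ is the discounted sum of the state densities at times $t\ge1$, starting from $z=(x,a)$ and then following $\pi$. Put $Kv(z)=\langle\pi\widehat k(z,\cdot),v\rangle$, and replace $G$ by
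$$\sum_{i<n_0}\{I-(I+K)(I-\gamma P)\}^i(I+K).\tag{4}$$
The remainder becomes a fixed linear combination of words $\langle\pi\chi,L_1\cdots L_n\delta\rangle$, with $L_i\in\{P,K\}$ and $n\ge m-1$. Call $\chi,L_1,\ldots,L_n,\delta$ the *links* of the word. Call the $n+1$ positions between them its *vertices*.

**Step 2 (coarse cuts).** Insert $I=\mathsf C+\mathsf C^\perp$ at every vertex and expand. In each maximal run of consecutive vertices carrying $\mathsf C^\perp$, mark every $m$-th vertex, counting from the left.

**Step 3 (fine cuts).** At each marked vertex write $\mathsf C^\perp=\sum_X\mathsf C^\perp X\mathsf C^\perp$. The sum is over the operators
$$Xv=\frac1{\bar f}\prod_{i=1}^{l}\Big(-\frac{\Lambda_{j_i}f}{\bar f}\Big)\,\Lambda_{j_0}(fv),\qquad l\ge0,\quad j_0,\ldots,j_l>J.\tag{5}$$
This identity combines the geometric series for $1/f$ around $\bar f$ with $\Lambda_J(f\mathsf C^\perp v)=0$. The *excess* of $X$ is $\sum_{i=0}^l(j_i-J)$. Keep a term only if its total excess is at most $e_*$ and its total of $l$ is at most $n_0$.

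**Step 4 (unbiased estimation).** Expand every $\mathsf C^\perp$ as $I-\mathsf C$. Replace every $1/\bar f$ by $\widehat f^{-1}\sum_{i<n_0}(1-\Lambda_Jf/\widehat f)^i$, and expand again. Each term is now a composition, applied to $\delta$, of multiplications by known bounded functions and of factors
$$v\mapsto\Lambda_j(fP^iv),\qquad v\mapsto KP^iv,\qquad v\mapsto(\Lambda_jf)\,v,\qquad v\mapsto\langle\pi\chi,P^iv\rangle .\tag{6}$$

Put $Y_0=v(S_0,A_0)$, and $Y_i=w_1\cdots w_{i-1}v^\pi(S_i)$ for $i\ge1$. In the rightmost factor, where $v=\delta$, use $Y_i=w_1\cdots w_i\widehat\varepsilon_i$ instead. Write $\Lambda_j(x,y)$ for the kernel of $\Lambda_j$. The four factors in (6) are then the expectations of
$$\Lambda_j(x,S_0)\frac{1\{A_0=a\}}{b(a\mid S_0)}Y_i,\qquad \widehat k(z,S_0)w_0Y_i,\qquad \Lambda_j(x,S_0)v(z),\qquad \widehat\xi_0Y_{i+1}.$$
By Step 2, a stretch without a cut contains at most $m$ links. So each of these variables uses at most $m\le T$ transitions and is observable.

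Split the non-pilot windows into a fixed number of folds of nearly equal size. Within each term, replace each factor by its sample average over a separate fold. The sum of the resulting terms is $\widehat{\mathrm{Rem}}_m$.

**Proposition 4.2.** *Suppose Assumptions 1–3 hold. On the event (3), the conditional root mean squared error of $\widehat{\mathrm{Rem}}_m$ is at most*
$$C(1+e_*)^C\big\{2^{-(m+1)\beta J-2\beta e_*}+(2^{de_*}/N)^{1/2}\big\}.$$
*If $e_*=0$ and $2^{dJ}=o(N)$, the second term in braces can be replaced by $o(N^{-1/2})$, uniformly over $\mathcal P$.*

## 5 Inference under Possible Non-Uniqueness

Let $\Pi$ be a fixed finite class of policies satisfying Assumption 3, and let $\eta^*=\max_{\pi\in\Pi}\eta(\pi;p)$. The maximum of the policy-wise estimators inherits the bound of Theorem 3.1(i).

For inference, choose any $\widehat\pi\in\arg\max_{\Pi}\eta(\pi;\widehat p)$, using only the pilot sample. Let $\widehat\eta^*$ be the estimator $\widehat\eta_m$ for the policy $\widehat\pi$, and let $\widehat\sigma$ be the corresponding $\sigma_m(\widehat p)$. Write $z_u$ for the standard normal $u$-quantile.

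**Corollary 5.1.** *Suppose Assumptions 1–3 hold, $m\le T$ and $2(m+1)\beta>d$. Let $\mathcal P_c\subset\mathcal P$ be the set on which $\sigma_m\ge c$ for every policy in $\Pi$.*

*(i) The lower confidence bound is uniformly valid:*
$$\liminf_{N}\inf_{p\in\mathcal P_c}\Pr{}_p\big(\eta^*\ge\widehat\eta^*-z_u\widehat\sigma/\sqrt N\big)\ge u .$$

*(ii) For each fixed $p\in\mathcal P_c$, with or without ties, $\sqrt N(\widehat\eta^*-\eta^*)/\widehat\sigma\rightsquigarrow\mathcal N(0,1)$.*

*(iii) Suppose also that $m=1$ or $2m\beta<d$. At every interior $p_0$ with a unique maximizer in $\Pi$, the estimator $\widehat\eta^*$ is locally asymptotically minimax for $\eta^*$ under squared error.*

## 6 Final Remarks

The integer $\lfloor d/(2\beta)\rfloor$ acts as a memory length. Dependence over that many transitions must be estimated from the windows themselves, even though the process is Markov, and formula (2) gives the cost. When that length exceeds $T$, the root-$N$ rate is lost.

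Several restrictions remain. The behavior policy is known, $\beta\le1$, $T$ is fixed, and the tuning uses $\beta$. Below the threshold, the upper and lower bounds match only up to a factor $N^{o(1)}$. When $d/(2\beta)$ is an integer $l\in[2,T]$, we show only that the constant lies between $\sigma_{l-1}^2$ and $\sigma_l^2$. Our upper bounds for optimal values concern finite policy classes. Finally, the remainder estimator is designed to establish attainability, and we have not studied its finite-sample behavior.

## References

Bell, L., et al. (2023). How notifications affect engagement with a behavior change app: results from a micro-randomized trial. *JMIR mHealth and uHealth* 11, e38342.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50, 381–393.Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

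Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1, 59–79.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J. Mach. Learn. Res.* 21.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 485–507.

Lu, N., Lee, E., Ao, R., Simchi-Levi, D. and Lu, J. (2026). Optimal value inference for reinforcement learning. arXiv:2609.09981.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44, 713–742.

Mori, H. (1965). Transport, collective motion, and Brownian motion. *Prog. Theor. Phys.* 33, 423–455.

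Peng, H. and Schick, A. (2004). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown, marginals: the minimum chi-square approach. *Statist. Decisions* 22.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 1951–1987.

Shi, C., Wan, R., Chernozhukov, V. and Song, R. (2021). Deeply-debiased off-policy interval estimation. *ICML*.

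Shi, C., Zhang, S., Lu, W. and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *J. R. Stat. Soc. B* 84, 765–793.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148, 1042–1045.

Wei, H. (2025). Semiparametric off-policy inference for optimal policy values under possible non-uniqueness. arXiv:2505.13809.

Yuan, C., Chandak, Y., Giguere, S., Thomas, P. S. and Niekum, S. (2021). SOPE: spectrum of off-policy estimators. *NeurIPS*.

Zwanzig, R. (1961). Memory effects in irreversible thermodynamics. *Phys. Rev.* 124, 983–992.

## Appendix A. Technical Proofs in Section 2

**Proof of Lemma 2.1.** On $\mathcal P^+$ we have $1/(2L)\le f\le2L$, and the kernel of $P_b$ dominates $f/(4L^2)$. Thus $P_b$ is a uniform strict contraction on centered functions in $L^2(f)$. The same holds for its action on signed densities of mass zero in $L^1$. The resolvent identity and the boundedness of the kernels now show that $f$, $\rho$, $Q$ and the kernel $k$ of Section 4.2 are bounded and Lipschitz in $p$, in supremum norm.

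The objective in (1) is quadratic and uniformly coercive on $\{\int g=0\}$, and its coefficients are Lipschitz in $p$. Its minimizer is therefore unique and Lipschitz in $L^2$. Put
$$s_0^*=V-\eta-(I-P_b)g,\qquad s^*(Z_0)=\{\rho(S_0)w_0\varepsilon_0+e_0^g\}/T .$$
The first-order condition says that the pair $(s_0,s)=(s_0^*,s^*)$ satisfies
$$\mathrm E\{s_0(S_0)(I-P_b)v(S_0)\}=\mathrm E\{s(Z_0)v(S_1)\}\qquad\text{for all }v\in L^2.\tag{7}$$
This equation expresses $(1+1/T)g$ as a bounded function plus integrals of $g$ against bounded kernels. Hence $g$ is uniformly bounded.

Equation (7) is also the linearization of stationarity. For every transition score $s$ with $\mathrm E(s\mid S_0,A_0)=0$, it determines a centered initial score $s_0$, continuously in $s$. Along such a pair the derivative of $\eta$ is
$$\mathrm E(s_0V)+\mathrm E(\rho w\varepsilon s)=\mathrm E(s_0s_0^*)+T\,\mathrm E(ss^*),\tag{8}$$
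where the equality is (7) with $v=g$. This proves Remark 2.2.

It remains to compute the variance. Call a product $u_1(Z_t)\cdots u_j(Z_{t+j-1})$ a *block* if $\mathrm E\{u_j(Z_0)\mid S_0,A_0\}=0$ and, when $j\ge2$, also $\mathrm E\{u_1(Z_0)\mid S_1\}=0$. Blocks are orthogonal to functions of $S_0$. Two blocks on different time intervals are orthogonal as well. If they end at different times, condition on the past of the later final factor. If they end together, condition on the future of the earlier initial factor. Each $\zeta_{j,t}$ and each $s^*(Z_t)$ is a block, which gives the mean and variance. ∎

## Appendix B. Technical Proofs in Section 3: Lower Bounds

### B.1 Proof of Theorem 3.1(ii)

We hide paths of $T+1$ links in random fields of several scales. The paths receive signed weights that cancel whatever could be learned by joining windows at moderately close states. The weights generalize the combination coefficients of Smolyak (1963).

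*Step 1: two priors.* Fix a small $u>0$. Set
$$M=\lceil d/\beta\rceil,\qquad D=M(T-1),\qquad n=\lceil(1-2\alpha_T)/u\rceil+D+1 .$$
Choose an even integer $1/h_0\asymp N^{(1+u)/d}$ and an integer $q\asymp N^{u/d}$. Put
$$h_j=h_0q^{-j},\qquad \lambda=q^{-\beta},\qquad \kappa=h_0^\beta/\log N,\qquad \tau=\kappa^{T+1}\lambda^{2n}.$$
Since $(\beta/d)\{T+1+2(1-2\alpha_T)\}=\alpha_T$, for large $N$ we have
$$\tau\ge N^{-\alpha_T-C_0u},\qquad N\tau^2q^{-d(n-D)}\lesssim N^{-u},\tag{9}$$
with $C_0$ independent of $u$. Other constants in this proof may depend on $u$. Take $u$ so small that $\alpha_T+C_0u<1/2$.

Let $\psi$ be Lipschitz and supported in $[-1,1]^d$, with $\sum_{c\in\mathbb Z^d}\psi(x-c)^2=1$. A *field of level $j$* is
$$W(x)=\sum_c\omega_c\,\psi(x/h_j-c).$$
The coefficients are independent, except that shifting the first coordinate of $c$ by $1/(2h_j)$ reverses the sign of $\omega_c$. Their common law is bounded and symmetric, and has the first $2M$ standard normal moments. Gauss–Hermite quadrature provides such a law.

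Then $\int_{[0,1]^d}W=0$ and $\mathrm EW(x)^2=1$. Call two points *$j$-close* if their supremum distance is at most $2h_j$, with the first coordinate taken modulo $1/2$. Points that are not $j$-close involve independent coefficients.

For each $\mathbf j=(j_1,\ldots,j_T)\in\mathbb N_0^T$ with $|\mathbf j|=\sum_ij_i\le n$, and each $1\le i\le T$, let $X_{i,\mathbf j}$ be $\lambda^{j_i}$ times an independent field of level $j_i$. Put $X_{0,\mathbf j}=1$. Define weights $\mu_i$ by
$$F(z)=\sum_i\mu_iz^i=\prod_{\nu=1}^M(1-\lambda^{2\nu}z)^{T-1}.$$
Thus $\deg F=D$ and $|\mu_i|\lesssim\lambda^{2i}$. Set
$$\Gamma(x,y)=\sum_{\mathbf j}\sum_{i=0}^{T-1}X_{i,\mathbf j}(x)X_{i+1,\mathbf j}(y),\qquad H(x)=\sum_{\mathbf j}\mu_{n-|\mathbf j|}X_{T,\mathbf j}(x).$$
For $\theta=\pm1$, define
$$p_\theta(r,y\mid x,a)=\{1+a\kappa\Gamma(x,y)\}\{1+ra/2+r\theta\kappa H(x)\}.$$
These are transition densities with Hölder constant $O(1/\log N)$, and they lie in $\mathcal P$ for large $N$.

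Averaging over $r$ and $a$ gives $1$. So under $b$, all states are independent and uniform, and they are independent of the fields. Also $Q(x,1)-Q(x,-1)=1+O(\kappa)$. Hence $\pi$ is optimal, with the stated gap.

*Step 2: separation of the values.* The state transition operator of $\pi$ preserves the span of $1$ and the finitely many fields $X_{i,\mathbf j}$. Its action on this span is determined by their Lebesgue Gram matrix, and $\eta$ is a Lipschitz function of that matrix.

A coefficient of level $j$ changes a Gram entry by $O(h_j^d)$. By the Efron–Stein inequality, the Gram matrix is within $O_P(h_0^{d/2})=o_P(\tau)$ of its mean, which is diagonal. At that mean, the operator maps $X_{i,\mathbf j}$ to $\kappa\lambda^{2j_i}X_{i-1,\mathbf j}$. Therefore
$$\eta=\frac1{2(1-\gamma)}+\frac{\theta\gamma^T\kappa^{T+1}}{1-\gamma}\sum_{\mathbf j}\mu_{n-|\mathbf j|}\lambda^{2|\mathbf j|}+o_P(\tau).$$
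Because $n\ge D$, the sum equals
$$[z^n]\frac{F(z)}{(1-\lambda^2z)^T}=\lambda^{2n}\prod_{\nu=2}^M(1-\lambda^{2\nu-2})^{T-1}=\lambda^{2n}\{1+o(1)\}.$$
The values under the two priors thus concentrate at points at least $c\tau$ apart.

*Step 3: geometry of the sample.* Join two observed states when they are $0$-close, and call the resulting connected sets *clusters*. Let $\mathcal G$ be the multigraph whose nodes are the clusters and whose edges are the observed transitions.

The expected number of connected sets of $w$ windows is $O\{N(Nh_0^d)^{w-1}\}$. This tends to zero for a large enough constant $w$. If a component with $w$ windows contains a cycle, then spanning trees of its clusters have at least $w$ edges in total. For fixed $w$, this has probability $O\{(Nh_0^d)^w\}\to0$.

So, with probability tending to one, $\mathcal G$ is a forest whose components have bounded size. Condition on such states. The actions and rewards in different components are then independent. Within a component, their probability mass function is bounded below, and equals a constant times
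$$\mathrm E_{\text{fields}}\prod\{1+A_t\kappa\Gamma(S_t,S_{t+1})\}\{1+R_tA_t/2+R_t\theta\kappa H(S_t)\}.\tag{10}$$
The product is over the transitions in that component.

*Step 4: cancellation.* Expand (10), and call each chosen summand of $\Gamma$ or $H$ a link. Terms with more than $M$ links contribute $O(\kappa^{M+1})=O(1/N)$. For the other terms, the Gaussian pairing formula is exact.

A pairing joins two field factors with the same $(i,\mathbf j)$ in the same cluster. Call this a *junction of index $i$*. Since $\mathcal G$ is a forest, the junctions arrange the links into paths, and each path visits a cluster at most once. The vector $\mathbf j$ is constant along a path, and the sums over $\mathbf j$ factor across paths.

Each path ends at factors $X_{0,\mathbf j}$ or at $H$-links. A term that is odd in $\theta$ must contain a path with one end of each kind. Along such a path, the junction index starts at $1$, ends at $T$, and moves in steps of $\pm1$. So each index $i$ occurs $\nu_i$ times, with $1\le\nu_i\le M$. The weight of the path is at most $C\kappa^{T+1}|\mu_{n-|\mathbf j|}|\lambda^{2|\mathbf j|}\lesssim\tau$.

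Call a junction a *jump* if it joins two different observed states. Let $I$ be the set of indices having at least one jump. A path without jumps would use at least $T$ consecutive transitions and then the reward of a further transition, all in one window. That is impossible, so $I\ne\emptyset$.

A junction of index $i\notin I$ contributes exactly $\lambda^{2j_i}$, wherever it occurs. Fix $(j_i)_{i\in I}$, with sum $l$, and sum over the other coordinates of $\mathbf j$. This produces the factor
$$[z^{n-l}]\ \frac{F(z)}{\prod_{i\notin I}(1-\lambda^{2\nu_i}z)}.$$
The denominator has at most $T-1$ factors, so it divides $F$. The quotient is a polynomial of degree at most $D$. Hence the path sum vanishes unless $l\ge n-D$.

*Step 5: conclusion.* A jump of index $i$ contributes only if its two states are $j_i$-close. Call a component *exceptional* if it contains a chain of between $2$ and $M+1$ distinct windows, in which consecutive windows have close states at levels summing to at least $n-D$.

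By Step 4, the two versions of (10) differ by $O(\tau)$ on exceptional components and by $O(1/N)$ on the others. The expected number of exceptional components is at most
$$C\sum_{i=1}^MN^{i+1}h_0^{di}q^{-d(n-D)}\lesssim Nq^{-d(n-D)}.$$
Squared Hellinger distance is subadditive over the components. By (9), the total variation distance between the two mixtures tends to zero. With Step 2, every estimator therefore has maximal expected error at least $c\tau$. Since $u$ can be arbitrarily small, the theorem follows. ∎

### B.2 Proof of Theorem 3.2(ii)

We construct Markov models whose mixture has, approximately, the score $\Phi_m-\eta$. We may assume $\sigma_m>0$. Expectations of scores are taken under $p_0$, whose stationary density is $f_0$.

*Step 1: smooth scores.* The block $\zeta_{j,0}/(T-j+1)$ is a product of bounded functions of single transitions. Approximate these functions, and $s^*$, in $L^2$ by uniformly bounded Lipschitz functions. Restore the forward and backward centering by subtracting conditional means, which are $\beta$-Hölder.

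We obtain a Hölder transition score $s$, its bounded initial score $s_0$ from (7), and blocks $\upsilon_j=u_{j,1}(Z_0)\cdots u_{j,j}(Z_{j-1})$ with Hölder factors. By (2) and (8), both
$$B=\mathrm E(s_0V)+\mathrm E(\rho w\varepsilon s)+\sum_{j=2}^m\mathrm E(\zeta_{j,0}\upsilon_j),\qquad \mathcal I=\mathrm Es_0^2+T\,\mathrm Es^2+\sum_{j=2}^m(T-j+1)\mathrm E\upsilon_j^2$$
can be made arbitrarily close to $\sigma_m^2$. Fix these functions and a number $\Theta>0$. Constants below may depend on them, and all bounds are uniform over $|\theta|\le\Theta$.

*Step 2: the prior.* If $m=1$, use the parametric family $p_0(1+\theta s/\sqrt N)$. It has information $\mathcal I+o(1)$, and its value is $\eta(\pi;p_0)+\theta B/\sqrt N+o(N^{-1/2})$. Go directly to Step 5.

For $m\ge2$, choose a dyadic mesh $h\asymp N^{-u}$ with $1/d<u<1/(2m\beta)$. Then $Nh^d\to0$.

On each cell $c$, take a translate $\psi_c$ of one function that has integral zero, vanishes on the cell boundary and is bounded by $1$. We choose it with Lipschitz constant $O(h^{-1}\log N)$ and with $|\psi_c|=1$ on a fraction $1-o(1)$ of the cell. For signs $\omega=(\omega_c)$, put $X[\omega]=\sum_c\omega_c\psi_c$ and
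$$U_{j,i}[\omega]=\sum_c\omega_c\{p_0u_{j,i}\psi_c(y)-|\psi_c(y)|\,n_c(x,a)\},\qquad n_c=\frac{\int p_0u_{j,i}\psi_c}{\int|\psi_c|},$$
where the integrals are over $(r,y)$. The function $n_c$ is uniformly Hölder and is $O(h^\beta)$.

Every $U_{j,i}$ integrates to zero over $(r,y)$. Moreover, the backward centering of $u_{j,1}$ implies that $U_{j,1}$ integrates to zero against $f_0b$ over $(x,a,r)$, for every $y$.

Let $\kappa_j=(\Theta/\sqrt N)^{1/j}$. Define
$$p=p_0\Big(1+\frac{\theta s}{\sqrt N}\Big)+\sum_{j=2}^m\kappa_j\Big\{U_{j,1}[\omega_{j,1}]+\sum_{i=2}^{j-1}X[\omega'_{j,i-1}](x)\,U_{j,i}[\omega_{j,i}]+X[\omega'_{j,j-1}](x)\,p_0u_{j,j}\Big\}.$$
Call the $j$ summands in braces the links of chain $j$.

The pairs $(\omega_{j,i,c},\omega'_{j,i,c})$ are independent, and each has uniform marginals on $\{\pm1\}$. The two signs of a pair are equal, except at the middle index $i=\lfloor j/2\rfloor$, where their correlation is $\theta/\Theta$.

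Since $\kappa_mh^{-\beta}\log N\to0$, we have $p\to p_0$ in Hölder norm, uniformly in the signs. So $p$ lies in the required neighborhood for large $N$.

*Step 3: the initial law and the value.* Put $f_\theta=f_0(1+\theta s_0/\sqrt N)$, and apply the behavior kernel of $p$ to $f_\theta$. The resulting change has three sources:

- The smooth part contributes $O(1/N)$, by (7).
- The links acting on $f_\theta-f_0$ contribute $O(\kappa_m/\sqrt N)$.
- Acting on $f_0$, a first link contributes zero. Any other link contributes, at each $y$ and up to sign, a sum of $h^{-d}$ independent centered terms of size $O(h^d)$.

The contraction in Appendix A gives $\mathrm E\|f-f_\theta\|_2^2=o(1/N)$. Starting the windows from $f_\theta$ therefore changes the mixture law of the data by $o(1)$ in total variation. It changes the value by $o(N^{-1/2})$ in prior root mean square. We make this replacement.

Consider a path of $l=O(\log N)$ transitions whose states lie in distinct cells. On averaging over the signs, a link survives only as part of a complete chain on consecutive transitions. A complete chain $j$ has coefficient $\kappa_j^j\theta/\Theta=\theta/\sqrt N$. The averaged likelihood ratio with respect to $p_0$ is thus
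$$1+\frac\theta{\sqrt N}\Big\{s_0(S_0)+\sum_ts(Z_t)+\sum_{j=2}^m\sum_{t=0}^{l-j}\widetilde\upsilon_j(Z_t,\ldots,Z_{t+j-1})\Big\}+O(l^2/N).\tag{11}$$
Here $\widetilde\upsilon_j$ is $\upsilon_j$ times the factors $\psi_c^2$ at its interior states, plus $O(h^\beta)$. So $\widetilde\upsilon_j$ is bounded and tends to $\upsilon_j$ in $L^2$.

Apply (11) under $\pi$, truncating the return at time $C\log N$. A repeated cell has probability $O(l^2h^d)=o(N^{-1/2})$. The limiting coefficient of $\theta/\sqrt N$ contributed by chain $j$ is
$$\gamma^{j-1}\mathrm E\{\rho(S_0)w_0\cdots w_{j-1}\varepsilon_{j-1}\upsilon_j\}=\mathrm E(\zeta_{j,0}\upsilon_j),$$
where the equality uses backward centering.

Changing the signs in one cell changes the value by $O(h^d)$. Its prior variance is therefore $O(h^d)=o(1/N)$. In prior root mean square,
$$\eta(\pi;p)=\eta(\pi;p_0)+\theta B/\sqrt N+o(N^{-1/2}).\tag{12}$$

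*Step 4: information in the mixture.* Form the multigraph with cells as nodes and observed transitions as edges. The mixture density factors over its components. So its $\theta$-score $\mathcal S$ is a sum of component scores. For a component with $w$ windows, the density is at least $c^w$ and the score is $O(C^w)$.

We claim that the score of a tree component is $O(C^w/\sqrt N)$. Derivatives of the terms involving $s$ and $s_0$ have this size. Any other dependence on $\theta$ comes from a monomial in which, for some chain $j$ and some cell, both middle signs occur an odd number of times.

If this monomial has nonzero expectation, then at every cell and every index, the two signs together occur an even number of times. Start from the given cell along one incoming and one outgoing link carrying the middle signs. By parity, each walk can be continued until it reaches the start of a first link or the end of a last link. The two walks are edge-disjoint, because the component is a tree.

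The index changes by one along each link. So the walks have at least $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ links, respectively. The monomial therefore carries the factor $\kappa_j^j=\Theta/\sqrt N$, which proves the claim.

Now take any independent windows with bounded densities. By counting spanning trees, a given window lies in a component of $w$ windows with probability at most $(CNh^d)^{w-1}$. Requiring a cycle adds a factor $Cw^2h^d$. These bounds remain valid when one state of the given window is conditioned to lie in a specified cell.

Let $\mathcal S_{-i}$ be the mixture score computed without window $i$. The event that window $i$ shares or repeats a cell contributes $O(h^d)=o(1/N)$ to $\mathrm E(\mathcal S-\mathcal S_{-i})^2$. Off this event, $\mathcal S-\mathcal S_{-i}$ is the score of (11), whose remainder also has derivative $O(1/N)$. Efron–Stein and the orthogonality of blocks give
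$$\operatorname{var}(\mathcal S\mid\text{signs})\le\sum_i\mathrm E\{(\mathcal S-\mathcal S_{-i})^2\mid\text{signs}\}\le\mathcal I+o(1).$$

Changing the signs in one cell changes a window density only on windows that visit that cell. Replace the $N$ window laws one at a time, and subtract $\mathcal S_{-i}$ at the $i$-th replacement. This shows that $\mathrm E(\mathcal S\mid\text{signs})$ changes by $O(Nh^dN^{-1/2})$. By Efron–Stein, its variance is $O(Nh^d)\to0$. The mixture therefore has Fisher information at most $\mathcal I+o(1)$.

*Step 5: conclusion.* Give $\theta$ a squared-cosine prior on $[-\Theta,\Theta]$, which has information $C/\Theta^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the average data information plus the prior information.

Apply it to $\sqrt N\{\widehat\eta-\eta(\pi;p_0)\}/B$, clipped to $[-\Theta,\Theta]$. The loss is then bounded, so the replacement in Step 3 costs $o(1)$. By (12), the lower limit in the theorem is at least $B^2/(\mathcal I+C/\Theta^2)$. Let $\Theta\to\infty$, and then let $B,\mathcal I\to\sigma_m^2$. ∎

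## Appendix C. Technical Proofs in Sections 4 and 5: Upper Bounds

### C.1 Proof of Lemma 4.1

The terms involving $\widehat g$ have total mean zero, because the window is stationary and $b$ is known. The other terms of $\Phi_m(O;\widehat p)$ have means
$$\langle\pi,\widehat Q\rangle,\qquad \langle\pi\widehat\rho,\delta\rangle,\qquad \langle\pi\chi,(\gamma P)^{j-2}\delta\rangle\quad(2\le j\le m).$$
We have $Q-\widehat Q=G\delta$. Stationarity also gives $\langle\pi,v\rangle-\langle\pi\widehat\rho,(I-\gamma P)v\rangle=\langle\pi\chi,v\rangle$ for all bounded $v$. Taking $v=G\delta$ yields
$$\eta=\langle\pi,\widehat Q\rangle+\langle\pi\widehat\rho,\delta\rangle+\langle\pi\chi,G\delta\rangle .$$
Subtract the first $m-1$ terms of the series for $G$. ∎

### C.2 Proof of Proposition 4.2

On (3), $\|\chi\|_\infty$, $\|\delta\|_\infty$, $\|1-\bar f/\widehat f\|_\infty$ and $\|I+K-G\|_{\infty\to\infty}$ are all $O(N^{-c})$. We retain $O\{(1+e_*)^C\}$ terms, each with a bounded number of uniformly bounded population factors. For large $n_0$, the truncations of (4) and of $1/\bar f$ therefore cost $O\{(1+e_*)^C/N\}$.

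*Bias.* Put $\kappa=2^{-\beta J}$. The output $v$ of a link is $\delta$, $Pv'$ or $Kv'$, where we may take $\|v'\|_\infty\le1$. It is bounded and uniformly Hölder on each cell of level $J$. For $j>J$, it follows that
$$\|\Lambda_j(f\mathsf C^\perp v)\|_\infty+\|\Lambda_jf\|_\infty\lesssim2^{-\beta j}.\tag{13}$$

A link acts on its input by an inner product with $u=\pi u'$. Here $u'$ is $\chi$, a next-state density divided by $f$, or $\widehat k(z,\cdot)$. In each case $u'$ is bounded and uniformly Hölder on cells of level $J$. Assumption 3 then gives $\|u-\mathsf A_ju\|_1\lesssim2^{-\beta j}$ for $j\ge J$. Since $\bar f$ and $\mathsf Cu$ are bounded and constant on those cells,
$$\|\mathsf C^\perp u\|_1\lesssim\kappa,\qquad \|\Lambda_j\{(f/\bar f)\mathsf C^\perp u\}\|_1\lesssim2^{-\beta j}\quad(j>J).\tag{14}$$
Because $\mathsf C^\perp$ is self-adjoint, a link with $\mathsf C^\perp$ immediately to its right has norm $O(\kappa)$.

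Terms with no marked vertex are always retained. Consider a term with $q\ge1$ marked vertices, total excess $e$, and $l$ density factors in (5). Each of the $m$ links preceding its leftmost marked vertex contributes $O(\kappa)$. At every marked vertex, apply (13) to the link on its right. The term is then bounded by
$$C^{l+1}\kappa^{m+q+l}2^{-\beta e}.\tag{15}$$

When $q=1$ and $l=0$, we can do better. The operator $\Lambda_j$ is an orthogonal projection for Lebesgue measure. By (13) and (14),
$$|\langle u,\mathsf C^\perp X\mathsf C^\perp v\rangle|=\Big|\sum_a\int\Lambda_j\{(f/\bar f)\mathsf C^\perp u\}\,\Lambda_j(f\mathsf C^\perp v)\Big|\lesssim2^{-2\beta j}.$$
With the preceding $m-1$ links, such a term is $O(\kappa^{m+1}2^{-2\beta e})$.

By (15), the terms with $l>n_0$ sum to $O(1/N)$. Among the others, $O(e^C)$ terms have excess $e$. The discarded terms therefore sum to at most
$$C\kappa^{m+1}2^{-2\beta e_*}+C(1+e_*)^C\kappa^{m+2}2^{-\beta e_*}+C/N .$$
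Since $\kappa\le2^{-\beta e_*}$, this is the required bias bound.

*Variance.* For a random function $v$, define
$$a(v)^2=\sup_z\mathrm Ev(z)^2,\qquad a'(v)^2=N\sup_{\|u\|_\infty\le1}\operatorname{var}\Big(\sum_a\int uv\Big),$$
where $u$ is deterministic. Apply one empirical factor from (6), computed on a fold independent of $v$, and call the result $v_+$. Treat $K$ as having level $J$. For a factor of level $j$, we have $\int\Lambda_j(x,y)^2dy\lesssim2^{dj}$. All window densities are bounded, so
$$a(v_+)\lesssim(1+2^{dj}/N)^{1/2}a(v).$$

Given $v$, the integral $\sum_a\int uv_+$ is a sample mean. Its expected conditional variance is $O\{a(v)^2/N\}$, because $\Lambda_j$ is bounded on $L^\infty$ and on $L^2$. Its conditional mean is an integral of $v$ against a bounded deterministic function. Hence
$$a'(v_+)\lesssim a(v)+a'(v).$$

The output of the rightmost factor satisfies $a'\lesssim1$ and $a\lesssim\|\delta\|_\infty+(2^{dj}/N)^{1/2}$. Now use $2^{dj}/N\le2^{d(j-J)}$. By induction, the input $v$ to the leftmost factor satisfies $a(v)+a'(v)\lesssim2^{de_*/2}$. The same conditional decomposition bounds the variance of the whole term by
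$$C\{a(v)^2+\|\chi\|_\infty^2\,a'(v)^2\}/N.\tag{16}$$
Every word has at least $m$ vertices, and so every term has at least one cut. The leftmost and rightmost factors are therefore distinct. Summing standard deviations proves the first assertion.

If $e_*=0$, every factor has level $J$. If also $2^{dJ}=o(N)$, then $a(v)=o(1)$ and $a'(v)=O(1)$. Since $\|\chi\|_\infty=o(1)$, the bound (16) is $o(1/N)$. ∎

### C.3 Proof of Theorems 3.1(i) and 3.2(i)

On (3), Lemma 2.1 shows that the centered average of $\Phi_m(O_i;\widehat p)$ differs from $N^{-1}\sum_i\Phi_m(O_i;p)-\eta$ by $o(N^{-1/2})$ in root mean square. This is uniform over $\mathcal P$.

Off (3), the pilot nuisances are still bounded. The variance calculation above bounds the conditional second moment of the estimator by $C(\log N)^C$. That event has probability $O(N^{-2})$ and is negligible.

By Lemma 4.1, it remains to tune Proposition 4.2.

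- If $\beta<d/(2T+2)$, take $m=T$, $2^{dJ}\asymp N$ and $2^{de_*}\asymp N^{1-2\alpha_T}$. Both terms in braces have order $N^{-\alpha_T}$.
- If $\beta\ge d/(2T+2)$, take $m=T$, $2^{dJ}\asymp N$ and $e_*=0$. Both terms are $O(N^{-1/2})$.
- If $2(m+1)\beta>d$, take $2^{dJ}\asymp N/\log N$ and $e_*=0$. Both terms are $o(N^{-1/2})$.

The final statement of Theorem 3.2 follows from parts (i) and (ii), together with the continuity of $\sigma_m^2$ in $p$. ∎

### C.4 Proof of Corollary 5.1

Condition on the pilot sample. The expansion in Theorem 3.2(i) holds simultaneously over the finite class $\Pi$, and its summands are uniformly bounded. By the Berry–Esseen theorem and Lemma 2.1,
$$\sqrt N\{\widehat\eta^*-\eta(\widehat\pi;p)\}/\widehat\sigma\rightsquigarrow\mathcal N(0,1)$$
uniformly over $\mathcal P_c$. Part (i) follows from $\eta(\widehat\pi;p)\le\eta^*$.

For fixed $p$, the suboptimal values in $\Pi$ are separated from $\eta^*$. By (3), $\widehat\pi$ is therefore optimal with probability $1-O(N^{-2})$. This gives (ii).

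If the maximizer at $p_0$ is unique, it remains so on a neighborhood of $p_0$, and the same probability bound holds uniformly there. On that neighborhood, $\eta^*$ is the value of one fixed policy. Theorem 3.2 then gives (iii). ∎
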